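\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\normone}[1]{\|#1\|_1}
\newcommand{\normi}[1]{\|#1\|_\infty}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}[section]
\newtheorem{prop}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Proximal tail-minimization with adaptive support]{Global convergence and recovery beyond basis pursuit for small-step proximal tail-minimization with adaptive support}
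\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The proximal Hadamard product parametrization (PHPP) algorithm of Huang and Li re-estimates the support of a sparse signal after every sweep. Its convergence was left open. We settle the question for noiseless data, small step size and regularization, and a slowly growing support estimate. In this regime each iterate approximately minimizes the average of all past tail norms. Recovery is then governed by an effective sparsity $\Lambda\le k$, determined by the amplitudes of the $k$-sparse signal and by the growth schedule. The algorithm identifies the support and converges linearly under a restricted isometry property of order $k+O(\chi\Lambda)$, where the restricted condition number $\chi$ is arbitrary. No initial support estimate is needed. In particular, $(1+o(1))k$ Gaussian measurements suffice for rapidly decaying signals. When $1\ll k\ll n$ and the growth phase lasts a bounded multiple of the initial phase, about $2\Lambda\log(n/k)$ Gaussian measurements suffice. For Gaussian amplitudes and linear growth, this is one third of what basis pursuit needs. Two lower bounds give the exact trade-off between measurements and the duration of the growth phase for rapidly decaying signals, and the exact threshold for recovery with few false selections in a growth phase of bounded relative length.
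\end{abstract}

\maketitle

\section{Introduction}

Let $x\in\R^n$ have support $S$ of size $k$, and let
\[
y=Ax,\qquad A\in\R^{m\times n},\quad m<n .
\]
Basis pursuit estimates $x$ by minimizing $\normone{z}$ subject to $Az=y$. For a Gaussian matrix and $1\ll k\ll n$, it needs about $2k\log(n/k)$ measurements \cite{DT}. This number does not depend on the sizes of the nonzero entries.

Tail-minimization \cite{LLM} removes the penalty from an estimated support $T$ and solves
\begin{equation}\label{eq:tail}
\min_{z\in\R^n}\ \normone{z_{T^c}}\qquad\text{s.t.}\quad Az=y .
\end{equation}
Writing $z$ as a Hadamard product $u\circ v$ \cite{Hoff,LLLM} turns the penalized form of \eqref{eq:tail} into the minimization of
\begin{equation}\label{eq:g}
g_T(u,v)=\frac12\norm{A(u\circ v)-y}^2+\frac\lambda2\left(\norm{u_{T^c}}^2+\norm{v_{T^c}}^2\right).
\end{equation}
Huang and Li \cite{HL} showed that \eqref{eq:tail} is accurate under any restricted isometry constant below $1$, provided that $T$ is already close to $S$. They also introduced PHPP, a proximal alternating method for \eqref{eq:g}, and studied its convergence for fixed $T$. The algorithm in their experiments is different. It makes one sweep, resets $T$ to the largest entries of $u\circ v$, and lets $|T|$ grow. It had the highest success rate of all the methods they tested. Two questions remain.
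\begin{itemize}
\item[(1)] Does PHPP converge when $T$ is estimated adaptively? This is posed in \cite[Section 5]{HL}. The objective changes at each sweep, and no subproblem is solved to completion.
\item[(2)] Can the algorithm find a good $T$ by itself when basis pursuit fails, and how many measurements does it then need?
\end{itemize}

The closest earlier work on (2) concerns methods that solve a full convex program between updates, such as reweighted $\ell_1$ minimization \cite{CWB} and iterative support detection \cite{WY}. Wang and Yin identified the decay of the amplitudes as the source of the gain. Khajehnejad, Xu, Avestimehr and Hassibi \cite{KXAH} proved that one reweighting step strictly improves the threshold of basis pursuit for Gaussian amplitudes, without determining the new threshold. Decay also helps orthogonal matching pursuit \cite{DW}. Amplitude-dependent thresholds of order $k\log(n/k)$ are known for Bayesian message passing \cite{Tak}, which uses the distribution of the signal. Regarding (1), iteratively reweighted least squares converges globally at a linear rate \cite{KMS}, under a null space property that makes basis pursuit succeed. None of these results applies to adaptive PHPP.

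This article answers both questions for small steps. Number the coordinates so that $|x_1|\ge\dots\ge|x_k|>0$. Let $t_j$ be the first sweep at which $T$ is allowed to have $j$ elements. Define
\begin{equation}\label{eq:Lambda}
\kappa=\max_{j\le k}\sum_{i=j}^k\frac{x_i^2}{x_j^2},\qquad
\Lambda=\max_{j\le k}\Bigg\{\sum_{i<j}\frac{t_i^2}{t_j^2}+\sum_{i=j}^k\frac{x_i^2}{x_j^2}\Bigg\}.
\end{equation}
Then $1\le\kappa\le\Lambda\le k$, and a slow schedule makes $\Lambda$ close to $\kappa$. The contributions are listed below. All of them assume noiseless data and the parameter conditions of Definition \ref{def:adm}. These make $\lambda$ and the step size small, and begin the run with a phase of $t_1$ sweeps in which $T=\emptyset$.
\begin{itemize}
\item The $t$-th iterate approximately minimizes $\sum_{s<t}\normone{z_{T_s^c}}$ subject to $Az=y$, however the sets $T_s$ are chosen (Theorem \ref{th:memory}). This memory produces the first sum in $\Lambda$.
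\item Adaptive PHPP identifies $S$ and converges linearly to $x$ if $A$ has restricted condition number $\chi$ at order $k+O(\chi\Lambda)$ (Theorem \ref{th:main} and Corollary \ref{cor:rip}). For Gaussian matrices it suffices that
\[
\sqrt m\ge\sqrt k+C\sqrt{\Lambda\log(en/\Lambda)}
\]
(Corollary \ref{cor:gauss}). Rapidly decaying signals are therefore recovered at nearly spark-level sparsity, $m=(1+o(1))k$.
\item If $1\ll k\ll n$ and $t_k/t_1$ is bounded, then $(2+\eps)\Lambda\log(n/k)$ Gaussian measurements suffice (Theorem \ref{th:sharp}). For Gaussian amplitudes, the coefficient of $k\log(n/k)$ drops from $2$ to $2/3$ with linear growth of $|T|$, and to about $0.428$ with logarithmic growth.
\item In the same regime and for fixed $R\ge1$, recovery by sweep $Rt_1$ requires about $2k\log(n/k)/(1+2\log R)$ Gaussian measurements, and this is attained when $\kappa=o(k)$. When $\kappa$ and $m/\log(n/k)$ are of order $k$, recovery in $O(t_1)$ sweeps with few false selections has the sharp threshold $2\kappa\log(n/k)$. See Theorems \ref{th:time} and \ref{th:lower} and Section 4.
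\end{itemize}
The large step $\alpha=10/\lambda$ used in the experiments of \cite{HL} is not covered.

Section 2 states the algorithm, and proves the memory theorem and the local linear rate. Section 3 proves the recovery guarantees and the lower bounds. Section 4 evaluates them for concrete schedules, and Section 5 discusses what remains open.

Throughout, $S=\{1,\dots,k\}$ with the ordering above, which the algorithm does not know. We write $A_S$ for the submatrix with columns in $S$, $A^\dagger$ for the pseudoinverse, $\|A\|$ for the operator norm and $\one_T$ for the indicator vector of $T$. Soft thresholding is $\soft(a,b)=\sign(a)(|a|-b)_+$. A Gaussian matrix has independent $\mathcal N(0,1/m)$ entries, and $S$ is then fixed in advance. Logarithms are natural.

\section{Proximal HPP algorithm with adaptive support}

\subsection{The algorithm}
A \emph{schedule} is a sequence of integers $1\le t_1\le\dots\le t_n$. Put $K_t=\#\{j:t_j\le t\}$.

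\begin{algorithm}[H]
\caption{PHPP with adaptive support}\label{al:1}
\begin{flushleft}
\textbf{Input:} $(u_0,v_0)\in\R^n\times\R^n$; parameters $\alpha,\lambda,\tau>0$; a schedule.\\
\textbf{for} $t=0,1,2,\dots$ \textbf{do}
\end{flushleft}
\begin{itemize}
\item[1.] Set $z_t=u_t\circ v_t$. Take the $K_t$ largest entries of $z_t$ in magnitude, breaking ties arbitrarily. Let $T_t$ index those among them that exceed $\tau$ in magnitude.
\item[2.] $u_{t+1}=\operatorname{argmin}_u\ g_{T_t}(u,v_t)+\frac1{2\alpha}\norm{u-u_t}^2$.
\item[3.] $v_{t+1}=\operatorname{argmin}_v\ g_{T_t}(u_{t+1},v)+\frac1{2\alpha}\norm{v-v_t}^2$.
\end{itemize}
\begin{flushleft}
\textbf{end for}
\end{flushleft}
\end{algorithm}

This is \cite[Algorithm 2]{HL} with a general schedule and untruncated linear systems. The threshold $\tau$ only keeps negligible entries out of $T_t$. The sparsity $k$ is not an input.

We also consider an optional \emph{rebalancing} step. After step 3, it replaces each pair $(u_{t+1,i},v_{t+1,i})$ by a pair with the same product and with
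\[
u_{t+1,i}^2-v_{t+1,i}^2=e^{-2\alpha\lambda\one_{T_t^c}(i)}\,(u_{t,i}^2-v_{t,i}^2).
\]
Such a pair is obtained from one complex square root. All results hold both with and without this step. Its only purpose is to permit a larger $\alpha$.

\begin{definition}\label{def:adm}
Let $0<\eta\le1/2$, let $t_*\ge t_1$ be an integer, and put $H=2\alpha\lambda t_*$. The parameters are \emph{$\eta$-admissible up to $t_*$} if $\tau\le|x_k|/2$ and there is a number $\Omega\ge\max\{100,H\}$ that bounds
\begin{equation}\label{eq:data}
n,\ \ \|A\|,\ \ \|A^\dagger\|,\ \ \|A_S^\dagger\|,\ \ \norm{x},\ \ \frac1\tau,\ \ \norm{(u_0,v_0)},\ \ \max_i\frac1{|u_{0,i}^2-v_{0,i}^2|},
\end{equation}
and satisfies
\begin{equation}\label{eq:adm}
2\alpha\lambda t_1\ge C_0\eta^{-1}\log\Omega,\qquad\lambda\le\Omega^{-C_0},\qquad\alpha\le\lambda^2e^{-H}.
\end{equation}
Here $C_0$ is a large absolute constant. With rebalancing, the last condition is relaxed to $\alpha\le\lambda^2$. When $t_*$ is not mentioned, it is $2t_k$.
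\end{definition}

\begin{remark}\label{re:cost}
Admissible parameters exist for every starting point with $|u_{0,i}|\ne|v_{0,i}|$ for all $i$. Suppose that the schedule is to satisfy $t_k\le Bt_1$. Choose $\Omega$, polynomial in $B/\eta$ and the quantities \eqref{eq:data}, so that $\bar H:=4BC_0\eta^{-1}\log\Omega\le\Omega$. Put $\lambda=\Omega^{-C_0}$ and $\alpha=\lambda^2e^{-\bar H}$, and take the least $t_1$ allowed by \eqref{eq:adm}. Then $t_k\le\Omega^{O(B/\eta)}$, which is polynomial for fixed $B$ and $\eta$. With rebalancing and $\alpha=\lambda^2$, one has $t_k\le\Omega^{O(1)}$ with an absolute exponent.
\end{remark}

\begin{definition}\label{def:rec}
Algorithm \ref{al:1} \emph{recovers} $x$ if, for all $t\ge t_k$,
\[
T_t=S\qquad\text{and}\qquad\norm{z_t-x}\le\tfrac\tau2\,e^{-\alpha\lambda(t-2t_k)_+/32}.
\]
\end{definition}

From now on $\gamma=\Omega^{-10}$. The letter $D$ denotes $\Omega^C$, where the absolute constant $C$ may change from line to line and does not depend on $C_0$. The constant $C_0$ is chosen last, so that $\lambda D$ is as small as needed.

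\subsection{The memory of the iteration}
Let
\begin{equation}\label{eq:w}
w_t=\frac1t\sum_{s=0}^{t-1}\one_{T_s^c}\in[0,1]^n .
\end{equation}
Thus $w_{t,i}$ is the fraction of the time that coordinate $i$ has spent outside the estimated support.

\begin{theorem}\label{th:memory}
Let the parameters be $\eta$-admissible up to $t_*$, and let the sets $T_s$ in steps 2 and 3 be arbitrary. For each $t_1\le t\le t_*$ there is a vector $c$ in the range of $A^\top$ such that
\begin{gather}
|c_i|\le w_{t,i}+\eta\quad\text{for all }i,\label{eq:M1}\\
c_i\sign(z_{t,i})\ge w_{t,i}-\eta\quad\text{whenever }|z_{t,i}|\ge\gamma,\label{eq:M2}\\
\operatorname{dist}(z_t-x,\ker A)\le\gamma .\label{eq:M3}
\end{gather}
Moreover, $\norm{(u_t,v_t)}\le D$, and $g_T(u_t,v_t)\le\lambda D$ for every $T$.
\end{theorem}

\begin{remark}
With $\eta=\gamma=0$, these are the optimality conditions for minimizing $\sum_iw_{t,i}|z_i|=\frac1t\sum_{s<t}\normone{z_{T_s^c}}$ subject to $Az=y$. The change of variables in the proof comes from the mirror-flow description of gradient flow on Hadamard products \cite{Wood}. Jacobs and Burkholz \cite{JB} observed that weight decay makes the mirror map depend on time. Here the decay is switched separately on each coordinate, and the iteration is discrete and alternating.
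\end{remark}

\begin{proof}[Proof of Theorem \ref{th:memory}]
Define entrywise $P_t=(u_t+v_t)^2/4$ and $Q_t=(u_t-v_t)^2/4$. Then
\[
z=P-Q,\qquad u^2+v^2=2(P+Q),\qquad(u^2-v^2)^2=16PQ .
\]
The entries of $P_0$ and $Q_0$ lie in $[\Omega^{-5},\Omega^2]$. Put $\sigma_t=2\alpha\lambda t$ and $\xi_t=2\alpha\sum_{s<t}A^\top(y-Az_s)$, with $\sigma_0w_0=0$. We claim that for all $t\le t_*$ and all $i$,
\begin{gather}
\Big|\log\frac{P_{t,i}}{P_{0,i}}-\xi_{t,i}+\sigma_tw_{t,i}\Big|\le1,\qquad
\Big|\log\frac{Q_{t,i}}{Q_{0,i}}+\xi_{t,i}+\sigma_tw_{t,i}\Big|\le1,\label{eq:cl1}\\
\norm{Az_t-y}\le\Omega^4 .\label{eq:cl2}
\end{gather}

{\bf The claims at time $t$ bound the iterate.} Drop the index $t$ and let $V=\max\{\normi P,\normi Q,e\}$. If $z_i>0$ then $P_i\ge z_i$, and if $z_i<0$ then $Q_i\ge|z_i|$. Hence \eqref{eq:cl1} gives
\begin{equation}\label{eq:xi}
|\xi_i|\le\sigma w_i+\log V+6\log\Omega,\qquad
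\xi_i\sign(z_i)\ge\sigma w_i+\log\frac{|z_i|}{\Omega^3}.
\end{equation}
The vector $\xi$ is in the range of $A^\top$, and $a\log(a/b)\ge a-b$ for $a,b>0$. With \eqref{eq:cl2} and $\sigma\le\Omega$, we obtain
\[
\normone z-\Omega^4\le\ip{\xi,z}=\ip{\xi,A^\dagger Az}\le\Omega^6\normi\xi\le2\Omega^7\log V .
\]
Also $\min\{P_i,Q_i\}\le\sqrt{P_iQ_i}\le e\Omega^2$ by \eqref{eq:cl1}. Thus $V\le\normone z+e\Omega^2\le\Omega^8\log V$, which implies $V\le\Omega^{16}$.

{\bf One sweep.} Consider a sweep from a point $(u,v)$ of norm at most $D$. Let $(u^+,v^+)$ be the result of steps 2 and 3, and put $\Delta=(u^+,v^+)-(u,v)$. The definition of these steps gives
\begin{equation}\label{eq:descent}
g_T(u^+,v^+)\le g_T(u,v)-\frac1{2\alpha}\norm\Delta^2 .
\end{equation}
In particular $\norm\Delta\le1$. The optimality conditions read
\[
\Delta=-\alpha\big(\nabla_ug_T(u^+,v),\ \nabla_vg_T(u^+,v^+)\big).
\]
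On the unit ball around $(u,v)$, the gradient is bounded by $D$ and is $D$-Lipschitz. Therefore
\begin{equation}\label{eq:euler}
\norm\Delta\le\alpha D,\qquad\norm{\Delta+\alpha\nabla g_T(u,v)}\le\alpha D\norm\Delta .
\end{equation}
Fix $i$, and write $\iota=\one_{T^c}(i)$ and $a=[A^\top(y-Az)]_i$. In this coordinate the optimality conditions are
\[
(1+\alpha\lambda\iota)u_i^+=u_i+\alpha a'v_i,\qquad(1+\alpha\lambda\iota)v_i^+=v_i+\alpha a''u_i^+,
\]
where $a'$ and $a''$ equal $a+O(\alpha D)$. Consequently,
\begin{equation}\label{eq:pm}
u_i^+\pm v_i^+=e^{\pm\alpha a-\alpha\lambda\iota}(u_i\pm v_i)+O(\alpha^2D)(|u_i|+|v_i|).
\end{equation}
Set $\hat P=P_ie^{2\alpha a-2\alpha\lambda\iota}$ and $\hat Q=Q_ie^{-2\alpha a-2\alpha\lambda\iota}$.

Without rebalancing, \eqref{eq:cl1} gives $P_iQ_i\ge e^{-2H}/D$, and hence $|u_i\pm v_i|\ge e^{-H}/D$. By \eqref{eq:pm}, the new values of $P_i$ and $Q_i$ equal $\hat P$ and $\hat Q$ up to factors $1+O(\alpha^2e^HD)$.

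With rebalancing, the new values have product $\hat P\hat Q$. So they are $\hat Pe^\zeta$ and $\hat Qe^{-\zeta}$ for some real $\zeta$. Their difference is $u_i^+v_i^+$, and \eqref{eq:pm} yields
\[
(\hat P+\hat Q)(1-e^{-|\zeta|})\le\big|u_i^+v_i^+-(\hat P-\hat Q)\big|\le\alpha^2D(\hat P+\hat Q).
\]
Thus $|\zeta|\le\alpha^2D$. It also follows that rebalancing changes $u_i^2+v_i^2$ by a factor $1+O(\alpha^2D)$. These two facts use only the bound on $(u,v)$.

In both cases, one sweep changes the expressions in \eqref{eq:cl1} by at most $\alpha\lambda^2D$.

Next let $F(u,v)=\frac12\norm{A(u\circ v)-y}^2$, which rebalancing leaves unchanged. By \eqref{eq:euler}, $\Delta=-\alpha\nabla F+O(\alpha\lambda D)$. Taylor's formula and $\alpha\le\lambda^2$ give
\begin{equation}\label{eq:F}
F(u^+,v^+)\le F(u,v)-\frac\alpha2\norm{\nabla F(u,v)}^2+\alpha\lambda^2D .
\end{equation}
Since $t_*\alpha\lambda^2D\le\lambda D\le1$ and $\norm{Az_0-y}\le\Omega^3$, the claims \eqref{eq:cl1} and \eqref{eq:cl2} follow by induction.

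{\bf Conclusion.} Take $c=\xi_t/\sigma_t$. Then \eqref{eq:M1} and \eqref{eq:M2} follow from \eqref{eq:xi}, $V\le\Omega^{16}$ and the first condition in \eqref{eq:adm}.

There are at least $1/(2\alpha\lambda)$ times $s$ with $\sigma_s\le1$, and all of them precede $t_1$. Summing \eqref{eq:F} shows that $\norm{\nabla F}^2\le\lambda D$ at one of these times. At that time \eqref{eq:cl1} gives $u_i^2+v_i^2\ge4\sqrt{P_iQ_i}\ge e^{-2}/\Omega$. Since $y-Az$ is in the range of $A$,
\[
\norm{\nabla F}^2=\sum_i(u_i^2+v_i^2)\,[A^\top(y-Az)]_i^2\ge F/D .
\]
So $F\le\lambda D$ at that time. By \eqref{eq:F}, a bound of the same form persists until $t_*$. This proves \eqref{eq:M3} and the bound on $g_T$.
\end{proof}

\subsection{Linear rate of convergence}
Theorem \ref{th:memory} covers a finite time interval. The next result extends the analysis to all later times. Its last step is the usual finite-length argument for gradient inequalities \cite{ABRS}.

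\begin{prop}\label{pr:local}
Suppose that $A_S$ is injective, the parameters are $\eta$-admissible, and $\norm{z_t-x}\le\Omega^{-6}$ for $t_k\le t\le2t_k$. Then Algorithm \ref{al:1} recovers $x$.
\end{prop}

\begin{proof}
Write $g=g_S$ and $h=z-x$. Suppose that $t\ge t_k$ and $\norm h\le\Omega^{-6}$. Since $1/\Omega\le\tau\le|x_k|/2$, the entries of $z$ that exceed $\tau$ in magnitude are exactly those in $S$. Hence $T_t=S$. We claim that at such a point
\begin{equation}\label{eq:PL}
\norm{\nabla g}^2\ge\lambda g .
\end{equation}
Let $d\in\R^{2n}$ have $i$-th pair $h_i(v_i,u_i)/(u_i^2+v_i^2)$ for $i\in S$, and $\frac12(u_i,v_i)$ for $i\notin S$. The derivative of $u\circ v$ along $d$ is $h$, so
\[
\ip{\nabla g,d}=\norm{Ah}^2+\tfrac\lambda2\big(\norm{u_{S^c}}^2+\norm{v_{S^c}}^2\big)\ge g .
\]
At every point we have
\begin{equation}\label{eq:hg}
\normone{h_{S^c}}\le g/\lambda,\qquad\norm{h_S}\le\Omega\sqrt{2g}+\Omega^2\norm{h_{S^c}} .
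\end{equation}
At the point in question, $\norm{h_{S^c}}^2\le\Omega^{-6}g/\lambda$, and $u_i^2+v_i^2\ge2/\Omega$ on $S$. Therefore
\[
\norm d^2\le\frac\Omega2\norm{h_S}^2+\frac g{2\lambda}\le\Big(2\Omega^3\lambda+\frac1\Omega+\frac12\Big)\frac g\lambda\le\frac g\lambda ,
\]
and \eqref{eq:PL} follows from the Cauchy--Schwarz inequality.

Write $g_t=g(u_t,v_t)$. As long as the iterates are bounded by $D$, \eqref{eq:euler} gives $\alpha\norm{\nabla g}\le2\norm\Delta$. By \eqref{eq:descent} and \eqref{eq:PL}, steps 2 and 3 multiply $g$ by at most $1-\alpha\lambda/8$. Rebalancing multiplies it by at most $1+\alpha^2D$. Hence
\begin{equation}\label{eq:rate}
g_{t+1}\le(1-\alpha\lambda/16)\,g_t .
\end{equation}
This applies for $t_k\le t<2t_k$, so $g_{2t_k}\le\lambda D\,\Omega^{-C_0/32}\le\lambda\Omega^{-18}$.

By \eqref{eq:hg}, $g\le\lambda$ implies $\norm h\le\Omega^3\sqrt{g/\lambda}$. Thus $\norm h\le\Omega^{-6}$ and \eqref{eq:rate} propagate by induction to all $t\ge2t_k$, provided that the iterates stay bounded. With rebalancing they do, because $u_i^2+v_i^2\le2|z_i|+\Omega^2$. Without it, $g_t-g_{t+1}\ge\frac14\norm\Delta\sqrt{\lambda g_t}$, so
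\[
\norm\Delta\le8\lambda^{-1/2}\big(\sqrt{g_t}-\sqrt{g_{t+1}}\big).
\]
The total distance travelled after time $2t_k$ is then less than $1$. The bound in Definition \ref{def:rec} now follows from \eqref{eq:rate}.
\end{proof}

\section{Performance bounds}

\subsection{Recovery with an arbitrary restricted condition number}
We use the following null space condition, in which $\mu>0$:
\begin{equation}\label{eq:N}
\mu\norm h\le\normone{h_{S^c}}\qquad\text{for all }h\in\ker A .
\end{equation}
Since $\ker A\ne\{0\}$, it forces $\mu\le\sqrt n$. It also makes $A_S$ injective. When $\mu>\sqrt k$ it implies that basis pursuit succeeds. The next theorem needs only $\mu$ of order $\sqrt\Lambda$.

\begin{theorem}\label{th:main}
Suppose that \eqref{eq:N} holds with $\mu\ge50\sqrt\Lambda$, and that the parameters are $\eta$-admissible with $\eta\le\frac12\sqrt{\Lambda/k}$. Then Algorithm \ref{al:1} recovers $x$.
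\end{theorem}

\begin{corollary}\label{cor:rip}
Suppose that $(1-\delta_l)\norm z^2\le\norm{Az}^2\le(1+\delta_u)\norm z^2$ for all $(k+p)$-sparse $z$, where $\delta_l<1$. Put $\chi=(1+\delta_u)/(1-\delta_l)$. With parameters as in Theorem \ref{th:main}, Algorithm \ref{al:1} recovers every $k$-sparse $x$ for which $10^4\chi\Lambda\le p$.
\end{corollary}

\begin{corollary}\label{cor:gauss}
There is an absolute constant $C$ with the following property. Let $A$ be Gaussian, let $1\le\Lambda_0\le k$, and suppose that
\[
\sqrt m\ge\sqrt k+C\sqrt{\Lambda_0\log(en/\Lambda_0)} .
\]
Then, with probability at least $1-1/n$, Algorithm \ref{al:1} with parameters as in Theorem \ref{th:main} recovers every $x$ with support $S$ for which $\Lambda\le\Lambda_0$.
\end{corollary}

\begin{remark}
Take $p=k$ in Corollary \ref{cor:rip}. Any restricted isometry constant $\delta_{2k}<1$ then suffices as soon as $\Lambda\le(1-\delta_{2k})k/20000$. For such signals, this removes the assumption of \cite{HL} that a good $T$ is given. Since $\Lambda\le k$, the choice $p\ge10^4\chi k$ covers all $k$-sparse signals and all schedules. The numerical constants have not been optimized.
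\end{remark}

The proofs use two lemmas. The first turns the optimality conditions into an error bound. At a time $t\in[t_1,t_*]$ we abbreviate
\[
z=z_t,\qquad h=z-x,\qquad w=w_t,\qquad f=\one-w,
\]
and we let $c$ be the vector of Theorem \ref{th:memory}.

\begin{lemma}\label{le:basic}
Assume \eqref{eq:N}, and let $G\subset S$. Then
\begin{gather}
\ip{c_G,h_G}+(1-\eta)\normone{h_{G^c}}\le\norm{f_{G^c}}\norm{h_{G^c}}+2\normone{x_{G^c}}+4n\gamma,\label{eq:K1}\\
\mu\norm h\le\normone{h_{S^c}}+2n\gamma,\label{eq:K2}\\
\Big((1-\eta)\mu-\norm{w_G}-\norm{f_{G^c}}-\eta\sqrt k\Big)\norm h\le2\normone{x_{G^c}}+6n\gamma .\label{eq:K3}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:M1} and \eqref{eq:M2}, $c_iz_i\ge(w_i-\eta)|z_i|-2\gamma$ for every $i$. Since $|w_i-\eta|+w_i+\eta\le2$, it follows that
\[
c_ih_i\ge(w_i-\eta)|h_i|-2|x_i|-2\gamma .
\]
Sum this over $G^c$. The vector $c$ is orthogonal to $\ker A$, so $\ip{c,h}\le2n\gamma$ by \eqref{eq:M3}. This gives \eqref{eq:K1}. Applying \eqref{eq:N} to the projection of $h$ onto $\ker A$ gives \eqref{eq:K2}. These two inequalities and $\norm{c_G}\le\norm{w_G}+\eta\sqrt k$ give \eqref{eq:K3}.
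\end{proof}

The second lemma keeps track of wrong selections. Fix $0<\rho<1$ and let $j(t)=\min\{K_t,k\}$. For $t\ge t_1$ put
\begin{gather*}
\Theta_t=|x_{j(t)}|,\qquad G_t=\{i:|x_i|\ge\rho\Theta_t\},\\
d_t=\max\big\{j(t)-|T_t\cap G_t|,\ |T_t\setminus G_t|\big\}.
\end{gather*}
The sets $G_t$ increase with $t$, and $G_t=S$ for $t\ge t_k$. Set $d_t=0$ for $t<t_1$, and let $\bar d_t=\frac1t\sum_{s<t}d_s$.

\begin{lemma}\label{le:book}
Let $t\ge t_1$, and write $j,\Theta,G$ for $j(t),\Theta_t,G_t$.
\begin{itemize}
\item[(i)] One has $\norm{f_{G^c}}^2\le\bar d_t$ and
\[
\norm{w_G}^2+\frac{\norm{x_{G^c}}^2}{\rho^2\Theta^2}\le\frac\Lambda{\rho^2}+2\bar d_t .
\]
\item[(ii)] One has $\normone{x_{G^c}}\le2\kappa\Theta$.
\item[(iii)] Let $t<t_k$. Let $a\ge0$ and $b>0$ satisfy $\tau\le a+b/2$. Suppose that a nonnegative vector $e$ satisfies $|z_i|\ge a+b-e_i$ for $i\le j$, and $|z_i|\le a+e_i$ for $i\notin G$. Then $d_t\le4\norm e^2/b^2$.
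\end{itemize}
\end{lemma}

\begin{proof}
(i) The entries of $f$ lie in $[0,1]$, so $\norm{f_{G^c}}^2\le\frac1t\sum_{s<t}|T_s\setminus G|\le\bar d_t$. Write $s\vee s'=\max\{s,s'\}$. By \eqref{eq:w},
\[
\norm{w_G}^2=\frac1{t^2}\sum_{s,s'<t}|G\setminus(T_s\cup T_{s'})|\le|G|-\frac1{t^2}\sum_{s,s'<t}\big(j(s\vee s')-d_{s\vee s'}\big).
\]
For $i\le j$, exactly $t^2-t_i^2$ pairs have $s\vee s'\ge t_i$. Each value of $s\vee s'$ occurs fewer than $2t$ times. Hence
\[
\norm{w_G}^2\le|G|-j+\sum_{i\le j}\frac{t_i^2}{t^2}+2\bar d_t .
\]
Now $t\ge t_j$, and $|G|-j\le\sum_{i\in G,\,i>j}x_i^2/(\rho\Theta)^2$. The bound follows from \eqref{eq:Lambda}.

(ii) Let $R_i^2=\sum_{l\ge i}x_l^2$, so that $R_i\le\sqrt\kappa\,|x_i|$ for $i\le k$. Then
\[
|x_i|=\frac{R_i^2-R_{i+1}^2}{|x_i|}\le2\sqrt\kappa\,(R_i-R_{i+1}).
\]
Summing over $i\ge j$ gives $\normone{x_{G^c}}\le2\sqrt\kappa R_j\le2\kappa\Theta$.

(iii) Here $|T_t|\le K_t=j$, so $d_t=j-|T_t\cap G|$. The set $E=\{i:e_i\ge b/2\}$ has at most $4\norm e^2/b^2$ elements. If $T_t$ contains $\{1,\dots,j\}\setminus E$, then $d_t\le|E|$. Otherwise an entry larger than $a+b/2\ge\tau$ was not selected. In that case $|T_t|=j$ and all selected entries exceed $a+b/2$. So $T_t\setminus G\subset E$, and again $d_t\le|E|$.
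\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Take $\rho=1/2$. We claim that $d_t\le\Lambda$ for all $t\le2t_k$. Suppose that this holds before time $t\ge t_1$. Lemma \ref{le:book}(i) gives $\norm{w_G}^2\le6\Lambda$ and $\norm{f_{G^c}}^2\le\Lambda$. The coefficient of $\norm h$ in \eqref{eq:K3} is therefore at least
\[
\big(25-\sqrt6-1-\tfrac12\big)\sqrt\Lambda\ge20\sqrt\Lambda .
\]
If $t<t_k$, then Lemma \ref{le:book}(ii) bounds the right side of \eqref{eq:K3} by $5\Lambda\Theta$. Hence $\norm h\le\sqrt\Lambda\,\Theta/4$. Lemma \ref{le:book}(iii) with $a=b=\Theta/2$ and $e=|h|$ gives $d_t\le\Lambda$.

If $t\ge t_k$, then $x_{G^c}=0$. Hence $\norm h\le6n\gamma\le\Omega^{-6}$, so $T_t=S$ and $d_t=0$. This proves the claim, and it also verifies the hypothesis of Proposition \ref{pr:local}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rip}]
Let $h\in\ker A$. Split $S^c$ into blocks $S_1,S_2,\dots$ of size $p$ in decreasing order of $|h_i|$. Then $\sum_{l\ge2}\norm{h_{S_l}}\le\normone{h_{S^c}}/\sqrt p$. From $Ah=0$ we get $\norm{h_{S\cup S_1}}\le\sqrt\chi\sum_{l\ge2}\norm{h_{S_l}}$. Thus \eqref{eq:N} holds with $\mu=\frac12\sqrt{p/\chi}$.
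\end{proof}

For Gaussian matrices we use Gordon's inequality \cite{Gor}, in the following form. Let $\Gamma$ have independent standard normal entries, and let $X,Y$ be compact sets of unit vectors. Let $\omega(X)=\E\max_{a\in X}\ip{\mathbf g,a}$, where $\mathbf g$ is a standard normal vector. Then, for $r\ge0$,
\begin{equation}\label{eq:gordon}
\mathbb P\Big(\min_{a\in X}\max_{b\in Y}\ip{\Gamma a,b}\le\omega(Y)-\omega(X)-r\Big)\le e^{-r^2/2}.
\end{equation}
This is the min--max comparison combined with Gaussian concentration; see \cite[Chapters 8 and 9]{FR}.

\begin{lemma}\label{le:gauss}
Let $A$ be Gaussian.
\begin{itemize}
\item[(i)] For $0<\mu\le\sqrt n$, condition \eqref{eq:N} fails with probability at most
\[
\exp\Big(-\tfrac12\big(\sqrt{m-1}-\sqrt k-\mu-\mu\sqrt{2\log(n/\mu^2)}\,\big)_+^2\Big).
\]
\item[(ii)] Let $k\le m$, $m\to\infty$ and $n/m\to\infty$. With probability tending to one, every $c$ in the range of $A^\top$ satisfies
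\[
\norm{c_S}\le(1+o(1))\frac{\sqrt m+\sqrt k}{\sqrt{2\log(n/m)}}\,\normi c .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Gamma=\sqrt mA$.

(i) Let $X$ consist of the unit vectors with $\normone{h_{S^c}}\le\mu$. For $h\in X$ and $a\ge0$,
\[
\ip{\mathbf g,h}\le\norm{\mathbf g_S}+a\mu+\norm{(|\mathbf g|-a)_+}.
\]
We have $\E(|\mathbf g_1|-a)_+^2\le e^{-a^2/2}$. The choice $a^2=2\log(n/\mu^2)$ therefore gives $\omega(X)\le\sqrt k+a\mu+\mu$. Apply \eqref{eq:gordon} with $Y$ the unit sphere of $\R^m$, for which $\omega(Y)\ge\sqrt{m-1}$.

(ii) Apply \eqref{eq:gordon} to $\Gamma^\top$ with $r=\sqrt m$. Let $X$ be the unit sphere of $\R^m$, and let $Y$ consist of the $m$-sparse vectors with entries $\pm m^{-1/2}$. For fixed $a<1$, the number of $i\le n$ with $|\mathbf g_i|>a\sqrt{2\log(n/m)}$ is binomial with mean much larger than $m$. Thus $\omega(Y)\ge(1-o(1))\sqrt{2m\log(n/m)}$. It follows that, with probability tending to one,
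\[
\normi{\Gamma^\top q}\ge(1-o(1))\sqrt{2\log(n/m)}\,\norm q\qquad\text{for all }q\in\R^m .
\]
Combine this with the standard bound $\|\Gamma_S\|\le(1+o(1))(\sqrt m+\sqrt k)$ \cite[Chapter 9]{FR}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
Put $\mu=50\sqrt{\Lambda_0}$. For large $C$ we have $\mu\le\sqrt m\le\sqrt n$, and the bound of Lemma \ref{le:gauss}(i) is at most $\exp(-\Lambda_0\log(en/\Lambda_0))\le1/n$. Now apply Theorem \ref{th:main}.
\end{proof}

\subsection{The leading constant for Gaussian matrices}
In the rest of this section $A$ is Gaussian, $k\to\infty$, $n/k\to\infty$ and $L=\log(n/k)$. Each probability statement holds simultaneously for all signals with support $S$, all schedules and all parameters that meet its hypotheses.

\begin{theorem}\label{th:sharp}
For $0<\eps<1$ and $B\ge1$ there are $\eta_0,C>0$ with the following property. Fix $0<\eta\le\eta_0$, and let $kL/B\le m\le BkL$. With probability tending to one, if
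\[
m\ge2(1+\eps)\Lambda L,\qquad t_k\le Bt_1,\qquad\tau\le\eps|x_k|/16,
\]
and the parameters are $\eta$-admissible, then Algorithm \ref{al:1} recovers $x$. Moreover, $|T_t\setminus S|\le C\eta k$ for all $t$.
\end{theorem}

Put $M=m/(2L)$, which is of order $k$. By Lemma \ref{le:gauss}, the following event has probability tending to one:
\begin{equation}\label{eq:event}
\begin{gathered}
\text{\eqref{eq:N} holds with }\mu=(1-\eta)\sqrt M,\\
\norm{c_S}\le(1+\eta)\sqrt M\,\normi c\quad\text{for all $c$ in the range of }A^\top .
\end{gathered}
\end{equation}
The rest of the argument is deterministic, so the dependence of $T_t$ on $A$ causes no difficulty. The same number $\sqrt M$ appears in both parts of \eqref{eq:event}, and this forces each iterate to be nearly a soft thresholding of $x$. Below, $C$ denotes constants that depend only on $\eps$ and $B$.

\begin{lemma}\label{le:soft}
Assume \eqref{eq:event}, $M\le Bk$ and $1/k\le\eta\le1/10$. At a time $t\in[t_1,t_*]$, put $\theta=\norm h/\sqrt M$ and $\theta'=\max\{\theta,\Omega^{-3}\}$. There is a nonnegative vector $e$ such that
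\begin{gather}
\norm e^2\le C\theta'^2\big(\eta k+\norm{f_{S^c}}^2\big),\label{eq:S1}\\
|z_i-\soft(x_i,\theta w_i)|\le e_i\quad\text{for all }i,\label{eq:S2}\\
\theta w_i\le|x_i|+e_i\quad\text{whenever }i\in S\text{ and }|z_i|\ge\gamma .\label{eq:S3}
\end{gather}
\end{lemma}

\begin{proof}
Define $r$ by $r_S=h_S+\theta c_S$ and $r_{S^c}=h_{S^c}$. By \eqref{eq:K1} with $G=S$ and by \eqref{eq:K2},
\[
\ip{c_S,h_S}\le-(1-\eta)^2M\theta+\norm{f_{S^c}}\norm r+6n\gamma .
\]
Also $\norm{c_S}\le(1+\eta)^2\sqrt M$. Expanding $\norm r^2=\norm h^2+\theta^2\norm{c_S}^2+2\theta\ip{c_S,h_S}$ gives
\[
\norm r^2\le\theta^2M\big[1+(1+\eta)^4-2(1-\eta)^2\big]+2\theta\norm{f_{S^c}}\norm r+12n\gamma\theta .
\]
The bracket is at most $10\eta$. Hence $\norm r^2\le\theta'^2(20\eta M+4\norm{f_{S^c}}^2+1)$.

Put $e_i=|r_i|+\theta\eta+2\gamma$ for $i\in S$, and $e_i=|r_i|$ for $i\notin S$. Then \eqref{eq:S1} holds, and so does \eqref{eq:S2} for $i\notin S$.

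Let $i\in S$. Put $\tilde z_i=z_i$ if $|z_i|\ge\gamma$, and $\tilde z_i=0$ otherwise. By \eqref{eq:M1} and \eqref{eq:M2}, $c_i$ is within $\eta$ of a subgradient $\tilde c_i$ of $w_i|\cdot|$ at $\tilde z_i$. Therefore
\[
\tilde z_i=\soft(\tilde z_i+\theta\tilde c_i,\theta w_i),\qquad|\tilde z_i+\theta\tilde c_i-x_i|\le|r_i|+\theta\eta+\gamma .
\]
Soft thresholding is $1$-Lipschitz, which gives \eqref{eq:S2}. If $\tilde z_i\ne0$, then $|\tilde z_i+\theta\tilde c_i|\ge\theta w_i$, which gives \eqref{eq:S3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Work on the event \eqref{eq:event}, with $k$ large, and take $\rho=1-\eps/8$. Then $M\ge(1+\eps/2)\Lambda/\rho^2$, so
\begin{equation}\label{eq:gap}
\sqrt M-\sqrt\Lambda/\rho\ge\sqrt k/C .
\end{equation}
Let $Y_t=\bar d_t+\eta k$. We claim that there are $\beta,C_1>0$, depending only on $\eps$ and $B$, such that $Y_t\le\beta k$ implies
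\begin{equation}\label{eq:claim}
d_t\le C_1Y_t\quad(t_1\le t<t_k),\qquad\norm{z_t-x}\le\Omega^{-6}\quad(t_k\le t\le2t_k).
\end{equation}
Assume the claim for the moment. We have $Y_{t_1}=\eta k$ and $Y_{t+1}\le Y_t+d_t/(t+1)$. If $\eta\le\beta B^{-C_1}$, induction gives
\begin{equation}\label{eq:gron}
Y_t\le\eta k\prod_{s=t_1}^{t-1}\Big(1+\frac{C_1}{s+1}\Big)\le\eta k\,B^{C_1}\le\beta k\qquad(t_1\le t\le t_k).
\end{equation}
From time $t_k$ on, the claim gives $d_t=0$, so $Y_t$ no longer increases. Proposition \ref{pr:local} then shows that $x$ is recovered. Also $|T_t\setminus S|\le d_t\le C\eta k$.

It remains to prove \eqref{eq:claim}. Let $t<t_k$, and suppose first that $\theta\ge\rho\Theta$. Then $\theta'=\theta$. By \eqref{eq:S2}, $|h_i|\le\min\{|x_i|,\theta w_i\}+e_i$. Using Lemma \ref{le:book}(i) and \eqref{eq:S1},
\[
\sqrt M=\frac{\norm h}\theta\le\Big(\norm{w_G}^2+\frac{\norm{x_{G^c}}^2}{\theta^2}\Big)^{1/2}+\frac{\norm e}\theta\le\frac{\sqrt\Lambda}\rho+C\sqrt{Y_t}.
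\]
For small $\beta$ this contradicts \eqref{eq:gap}. So $\theta<\rho\Theta$ and $\theta'\le\Theta$. Now \eqref{eq:S2} gives
\[
|z_i|\ge\Theta-\theta-e_i\quad(i\le j),\qquad|z_i|\le\rho\Theta-\theta+\theta f_i+e_i\quad(i\notin G).
\]
Apply Lemma \ref{le:book}(iii) with $a=\rho\Theta-\theta$, $b=\eps\Theta/8$ and the vector $e+\theta f\circ\one_{G^c}$. This vector has squared norm at most $C\Theta^2Y_t$, so $d_t\le C_1Y_t$.

Finally let $t\ge t_k$, so that $G=S$ and $x_{G^c}=0$. The coefficient of $\norm h$ in \eqref{eq:K3} is at least $\sqrt M-\sqrt\Lambda/\rho-C\sqrt{Y_t}$. This exceeds $1$ for small $\beta$ and large $k$. Hence $\norm h\le6n\gamma\le\Omega^{-6}$.
\end{proof}

\subsection{Lower bounds}
The first bound shows that the dependence on the schedule cannot be removed. A selected coordinate loses its weight only gradually, so saving measurements takes time.

\begin{theorem}\label{th:time}
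Fix $0<\eps<1$ and let $k\le m\le2kL$. With probability tending to one, the following holds whenever the parameters are $\eta$-admissible up to $t_*$ with $\eta\le\frac\eps{10}\sqrt{m/(kL)}$. If $\normi{z_t-x}\le|x_k|/2$ for some $t\in[t_1,t_*]$, then
\[
(1+\eps)\big(\sqrt m+\sqrt k\,\big)^2\ge\frac{2kL}{1+2\log(t/t_1)} .
\]
\end{theorem}

\begin{proof}
Put $M'=(1+\eps)(\sqrt m+\sqrt k)^2/(2L)$, and note that $\log(n/m)=(1-o(1))L$. At a time $s\in[t_1,t_*]$, let $J=\{i\in S:|z_{s,i}|\ge\gamma\}$. By \eqref{eq:M1}, \eqref{eq:M2} and Lemma \ref{le:gauss}(ii),
\[
\norm{(w_s)_J}\le\norm{c_S}+\eta\sqrt k\le\sqrt{M'} .
\]
From time $s$ to time $s+1$, the weights on $T_s$ are multiplied by $s/(s+1)$, and the other weights do not decrease. Since $T_s\cap S\subset J$,
\[
\norm{(w_{s+1})_S}^2\ge\norm{(w_s)_S}^2-\frac{2M'}{s+1}.
\]
At time $t_1$ all weights equal $1$. At time $t$ we have $J=S$. Summing over $s$ gives $M'\ge k-2M'\log(t/t_1)$.
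\end{proof}

The second bound shows that the amplitude term in $\Lambda$ cannot be improved without making a number of false selections proportional to $k$.

\begin{theorem}\label{th:lower}
For $0<\eps<1$ and $B\ge1$ there is $\eta>0$ with the following property. Let $kL/B\le m\le BkL$. With probability tending to one, the following holds whenever $m\le2(1-\eps)\kappa L$ and the parameters are $\eta$-admissible up to some $t_*\le Bt_1$. If $|T_s\setminus S|\le\eta k$ for all $s<t_*$, then at every time $t\in[t_1,t_*]$ at least $\kappa/2$ indices $i\in S$ have $|z_{t,i}|<\tau$.
\end{theorem}

\begin{proof}
Work on the event \eqref{eq:event}, with $k$ large. Let $j$ attain the maximum that defines $\kappa$, and put $U=\{j,\dots,k\}$. Then $|U|\ge\kappa\ge M/(1-\eps)\ge k/(2B)$. Let
\[
N_t=\#\{i\in U:|z_{t,i}|\ge\gamma\},\qquad Y_t=\eta k+\frac1t\sum_{t_1\le s<t}N_s .
\]
Then $\norm{f_U}^2\le Y_t$ and $\norm{f_{S^c}}^2\le\eta k$. We claim that there are $\beta,C_1>0$, depending only on $\eps$ and $B$, such that $Y_t\le\beta k$ implies $N_t\le C_1Y_t$. Given the claim, the induction in \eqref{eq:gron} yields $N_t\le C\eta k\le\kappa/2$ for small $\eta$, which proves the theorem.

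To prove the claim, suppose first that $\theta<\Omega^{-3}$. Then $\norm h\le\Omega^{-2}$, so $|z_i|\ge\gamma$ on all of $S$. By \eqref{eq:M2},
\[
\sqrt\kappa\le\sqrt{|U|}\le\norm{c_S}+\eta\sqrt k+\norm{f_U}\le\sqrt M+C\sqrt{Y_t},
\]
which is impossible for small $\beta$. So $\theta'=\theta$. By \eqref{eq:S2}, each $i\in U$ satisfies
\[
\frac{|h_i|}\theta\ge\min\Big\{\frac{|x_i|}\theta,1\Big\}-f_i-\frac{e_i}\theta\ge\frac{|x_i|}{|x_j|}\min\Big\{\frac{|x_j|}\theta,1\Big\}-f_i-\frac{e_i}\theta .
\]
Taking norms gives $\sqrt M\ge\sqrt\kappa\min\{|x_j|/\theta,1\}-C\sqrt{Y_t}$. Hence $|x_j|\le(1-\eps/4)\theta$ for small $\beta$. By \eqref{eq:S3}, every index counted in $N_t$ then satisfies $f_i+e_i/\theta\ge\eps/4$. The claim follows from \eqref{eq:S1}.
\end{proof}

\section{Examples}

We evaluate $\Lambda$ for several schedules. The matrix is Gaussian, and the parameters are chosen as in the theorem being applied. Admissibility implies $t_1\ge n^2$, which controls the rounding of the $t_j$. In Examples \ref{ex:linear}--\ref{ex:trade}, $k\to\infty$ and $n/k\to\infty$.

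\begin{example}[Nearly spark-level sparsity]\label{ex:spark}
For $1\le r\le k$, let $t_{j+1}=\lceil e^{1/r}t_j\rceil$, so that $K_t$ grows logarithmically. Then
\[
\sum_{i<j}\frac{t_i^2}{t_j^2}\le\frac1{e^{2/r}-1}\le\frac r2,\qquad\Lambda\le\kappa+\frac r2,\qquad\frac{t_k}{t_1}\le e^{2(k-1)/r}.
\]
Take $r=\kappa$. If $\kappa\log(en/\kappa)=o(k)$, Corollary \ref{cor:gauss} gives recovery from $(1+o(1))k$ measurements. This is optimal to first order, because $m\ge k$ is needed even when $S$ is known. For instance, $|x_{j+1}|\le(1-k^{-1/2})|x_j|$ implies $\kappa\le\sqrt k$, and the condition then holds if $\log n=o(\sqrt k)$.

In the notation of Lemma \ref{le:book}, $R_{i+1}^2\le(1-1/\kappa)R_i^2$. Hence $t_k/t_1\le(\norm x/|x_k|)^4$. By Remark \ref{re:cost}, the rebalanced algorithm uses a number of sweeps that is polynomial in the quantities \eqref{eq:data}.
\end{example}

\begin{example}[Linear growth]\label{ex:linear}
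As in \cite{HL}, let $K_t$ grow at a constant rate, with $t_j=t_1+(j-1)\lceil t_1/(\eps k)\rceil$. Then $t_k/t_1\le2+1/\eps$. Comparison with an integral gives $\sum_{i<j}t_i^2/t_j^2\le(j-1+\eps k)/3$. Let $\psi(a)=a^2$ for $0\le a\le1$, and $\psi(a)=1/3$ for $a>1$. We obtain
\[
\Lambda\le\frac{\eps k}3+\sup_{\theta>0}\sum_{i\le k}\psi(|x_i|/\theta).
\]
Suppose that the nonzero entries of $x$ are independent copies of $X$, where $|X|$ has a nonincreasing density on $(0,\infty)$. The centered Gaussian, Laplace, uniform and Cauchy laws all qualify. Chebyshev's integral inequality gives $\E\psi(|X|/\theta)\le1/3$ for every $\theta$. Since $\psi$ has bounded variation, the Glivenko--Cantelli theorem yields $\Lambda\le(1+\eps+o(1))k/3$ with probability tending to one. By Theorem \ref{th:sharp},
\[
m=\Big(\frac23+O(\eps)\Big)k\log\frac nk
\]
measurements suffice. Up to the $O(\eps)$ term, this is one third of the requirement of basis pursuit.
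\end{example}

\begin{example}[Logarithmic growth]\label{ex:log}
Let the nonzero entries be independent copies of any fixed $X$ with $\mathbb P(X=0)=0$. The Glivenko--Cantelli theorem shows that, in probability,
\[
\frac\kappa k\longrightarrow\kappa_\infty:=\sup_{\theta>0}\frac{\E\big[X^2\,\one_{\{|X|\le\theta\}}\big]}{\theta^2}.
\]
Use the schedule of Example \ref{ex:spark} with $r=\eps k$. Then $t_k/t_1$ is bounded and $\Lambda\le\kappa+\eps k/2$. By Theorems \ref{th:sharp} and \ref{th:lower}, $2\kappa_\infty k\log(n/k)$ is the sharp threshold for recovery in $O(t_1)$ sweeps with at most $\beta k$ false selections at any time, for arbitrarily small fixed $\beta>0$. One has $\kappa_\infty\approx0.214$ for centered Gaussian amplitudes, $\kappa_\infty=1/3$ for centered uniform amplitudes, and $\kappa_\infty=1$ for entries $\pm1$.
\end{example}

\begin{example}[The exact trade-off with time]\label{ex:trade}
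Let $\kappa=o(k)$, fix $R\ge1$, and put $p=\lceil k/(1+2\log R)\rceil$. Take $t_1=\dots=t_p$, and $t_{j+1}=\lceil e^{1/(2p)}t_j\rceil$ for $j\ge p$. Then $t_k\le(1+o(1))Rt_1$. The sums $\ell_j=\sum_{i\le j}t_i^2/t_j^2$ satisfy $\ell_p=p$ and $\ell_{j+1}\le e^{-1/p}\ell_j+1$ for $j\ge p$. Hence $\ell_j\le p+1$ and $\Lambda\le p+\kappa$. Theorems \ref{th:sharp} and \ref{th:time} therefore match. The sharp threshold, over all schedules, for reaching $\normi{z_t-x}\le|x_k|/2$ at a time $t_1\le t\le(1+o(1))Rt_1$ is
\[
m=\frac{2k\log(n/k)}{1+2\log R}.
\]
No restriction on false selections is involved. At $R=1$ this is the threshold of basis pursuit.
\end{example}

\section{Discussions}

For noiseless data and small steps, PHPP with adaptive support approximately minimizes the average of its past tail norms. This description gives global linear convergence without an initial support estimate, and it replaces the sparsity $k$ in the null space condition by $\Lambda$. The two parts of $\Lambda$ measure the flatness of the signal and the weight that remains on recently selected coordinates.

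Several questions are not settled here. First, the proof needs small steps. It does not cover $\alpha=10/\lambda$ or the truncated linear systems of \cite{HL}, and its bounds on the number of sweeps are far from practical. Second, noise is not treated. Third, Theorem \ref{th:lower} concerns runs with few false selections. We do not know whether a run with many false selections can succeed below $2\kappa\log(n/k)$ measurements, or whether the factor one third is the best possible for linear growth.

\begin{thebibliography}{99}

\bibitem{ABRS}
H. Attouch, J. Bolte, P. Redont, and A. Soubeyran,
``Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka--{\L}ojasiewicz inequality,''
{\em Math. Oper. Res.}, vol. 35, no. 2, pp. 438--457, 2010.

\bibitem{CWB}
E. J. Cand\`es, M. B. Wakin, and S. P. Boyd,
``Enhancing sparsity by reweighted $\ell_1$ minimization,''
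{\em J. Fourier Anal. Appl.}, vol. 14, pp. 877--905, 2008.

\bibitem{DW}
M. A. Davenport and M. B. Wakin,
``Analysis of orthogonal matching pursuit using the restricted isometry property,''
{\em IEEE Trans. Inf. Theory}, vol. 56, no. 9, pp. 4395--4401, 2010.

\bibitem{DT}
D. L. Donoho and J. Tanner,
``Counting faces of randomly projected polytopes when the projection radically lowers dimension,''
{\em J. Amer. Math. Soc.}, vol. 22, no. 1, pp. 1--53, 2009.

\bibitem{FR}
S. Foucart and H. Rauhut,
{\em A Mathematical Introduction to Compressive Sensing},
Birkh\"auser, 2013.

\bibitem{Gor}
Y. Gordon,
``On Milman's inequality and random subspaces which escape through a mesh in $\R^n$,''
in {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol. 1317, pp. 84--106, Springer, 1988.

\bibitem{Hoff}
P. D. Hoff,
``Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization,''
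{\em Comput. Stat. Data Anal.}, vol. 115, pp. 186--198, 2017.

\bibitem{HL}
M. Huang and S. Li,
``Performance analysis of tail-minimization and the linear rate of convergence of a proximal algorithm for sparse signal recovery,''
arXiv:2501.15221, 2025.

\bibitem{JB}
T. Jacobs and R. Burkholz,
``Mask in the mirror: implicit sparsification,''
{\em International Conference on Learning Representations}, 2025.

\bibitem{KXAH}
M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi,
``Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm,''
arXiv:1111.1396, 2011.

\bibitem{KMS}
C. K\"ummerle, C. Mayrink Verdun, and D. St\"oger,
``Iteratively reweighted least squares for basis pursuit with global linear convergence rate,''
arXiv:2012.12250, 2020.

\bibitem{LLM}
C. K. Lai, S. Li, and D. Mondo,
``Spark-level sparsity and the $\ell_1$ tail minimization,''
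{\em Appl. Comput. Harmon. Anal.}, vol. 45, no. 1, pp. 206--215, 2018.

\bibitem{LLLM}
G. Li, S. Li, D. Li, and C. Ma,
``The tail-Hadamard product parametrization algorithm for compressed sensing,''
{\em Signal Process.}, vol. 205, p. 108853, 2023.

\bibitem{Tak}
K. Takeuchi,
``Generalized approximate message-passing for compressed sensing with sublinear sparsity,''
arXiv:2409.06320, 2024.

\bibitem{WY}
Y. Wang and W. Yin,
``Sparse signal reconstruction via iterative support detection,''
{\em SIAM J. Imaging Sci.}, vol. 3, no. 3, pp. 462--491, 2010.

\bibitem{Wood}
B. Woodworth, S. Gunasekar, J. D. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry, and N. Srebro,
``Kernel and rich regimes in overparametrized models,''
{\em Conference on Learning Theory}, PMLR, vol. 125, pp. 3635--3673, 2020.

\end{thebibliography}
\end{document}
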